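# A Rank Threshold for Accelerating Zeroth-Order Optimization of Quadratics in Lazily Sampled Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimizers such as ZO-MOPI save memory by training an $m\times n$ matrix inside a random rank-$r$ subspace, which they redraw from time to time. We ask how far better processing inside these subspaces can reduce the number of redraws. We study quadratic losses whose Hessian acts on the left, with condition number $\kappa$ and exact function values. A method may use the whole loss on each subspace and the overlap of consecutive subspaces, but may not otherwise read the subspaces or the weights. This allows partial orthogonalization, streaming power iteration and projected momentum.

Let $\delta=r/m$. Plain subspace descent halves the loss in $O(\kappa/\delta)$ redraws. We show that the best worst-case speed-up over this count, in high dimension, is
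$$\exp\big(\Theta(\min\{\sqrt\delta\,(\log\kappa)^{3/2},\ \log\kappa\})\big)$$
whenever the minimum exceeds a constant multiple of $\log\log\kappa$. Acceleration has a threshold at $r\asymp m/\log\kappa$. If $\delta\log\kappa\to0$, every such method needs $\delta^{-1}\kappa^{1-o(1)}$ redraws on a loss whose gradients have rank one. If $\delta\log\kappa\to\infty$, learning rates alone achieve $\kappa^{1/2+o(1)}$ redraws, without momentum.

## 1 Introduction

ZO fine-tuning needs little more memory than inference (Malladi et al., 2023). A full momentum buffer would give up much of this advantage. Several optimizers therefore draw a random $A\in\mathbb R^{m\times r}$, optimize over $X+AB$ for $\nu$ iterations, and then draw a new $A$. ZO-MOPI (Chen and Ma, 2026) combines this lazy sampling with partial orthogonalization, and projects an $r\times n$ momentum from each subspace to the next. Its authors report speed-ups of 1.5 to 4 times over ZO-Muon (Lang et al., 2026).

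How much further can this design go? Full momentum improves the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. One might hope for the same gain from a better spectral filter or a better transfer of momentum. To cover all such changes at once, we make queries and computation within a subspace free and count only the subspaces. We call the time spent in one subspace an *epoch*.

For the quadratics and methods defined in Section 3, the answer is governed by
$$\Lambda=\sqrt\delta\,(\log\kappa)^{3/2},\qquad \delta=r/m.$$
The table gives the optimal number of epochs needed to halve the loss, for large $\kappa$ and in the worst case over losses and dimensions.

| Subspace fraction | Optimal number of epochs |
|---|---|
| $\delta\le(\log\kappa)^{-3}$ | $\Theta(\kappa/\delta)$ |
| $C\log\log\kappa\le\Lambda\le\log\kappa$ | $(\kappa/\delta)\,e^{-\Theta(\Lambda)}$ |
| $\delta\log\kappa\to\infty$ | at most $\kappa^{1/2+o(1)}$ |

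The lower bound (Theorem 5.1) holds even for methods that know the loss in advance. The upper bounds (Theorem 4.1) use only projected gradient steps at the fixed rank $r$. Their learning rates are tuned to the Hessian spectrum in the second row. In the third row they need only bounds on its extreme eigenvalues.

## 2 Related Work

**Subspace methods in ZO optimization.** Chen et al. (2024) introduced lazy sampling and momentum projection in LOZO, and interpreted an epoch as approximate minimization over a subspace. Our model builds on that view. ZO-Muon and ZO-MOPI add full and partial orthogonalization. The analyses in these works bound the error of particular algorithms and leave the best possible rate open. The $\kappa/\delta$ baseline is that of stochastic subspace descent (Kozak et al., 2021).

**Acceleration with momentum.** Random-direction and random-subspace methods can be accelerated using auxiliary iterates of full size (Nesterov and Spokoiny, 2017; Omiya et al., 2026). Such methods lie outside our model. Kidambi et al. (2018) show that standard momentum schemes can fail to accelerate stochastic gradient descent. Our lower bound covers arbitrary nonlinear rules.

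**Acceleration with learning rates.** Chebyshev steps accelerate exact gradient descent (Young, 1953). Agarwal et al. (2021), extending work of Lebedev and Finogenov, prove their stability under additive errors. Bai and Zhou (2026) study long-step schedules with stochastic gradients.

We borrow four ideas:

- nesting long and short steps across scales, from Kelner et al. (2022);
- diagonal-plus-rank-one recursions for second moments, as in Paquette et al. (2021);
- logarithmic potentials, a classical tool for polynomial iterations (see Altschuler and Parrilo, 2024);
- conditioning on what an iteration has revealed, in the spirit of Bolthausen (2014).

## 3 Preliminaries

**Notations.** The letters $C,c$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter. Throughout, $\kappa\ge2$ and $1\le r<m$. Unmarked norms are Euclidean or spectral.

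**Quadratic losses.** The class $\mathcal Q(\kappa)$ consists of the functions
$$f(X)=\tfrac12\|H^{1/2}(XV-Y)\|_F^2,\qquad X\in\mathbb R^{m\times n},$$
where $H$ is symmetric with spectrum in $[L/\kappa,L]$ and $V\in\mathbb R^{n\times p}$ has orthonormal columns. The minimum is zero, and every gradient has rank at most $p$.

**Lazy subspace methods.** Let $A_0,A_1,\dots$ be independent Haar-distributed $m\times r$ matrices with orthonormal columns. In epoch $t$, a *lazy subspace method* is shown

- the entire function $B\mapsto f(X_t+A_tB)$, and
- the overlap $A_t^\top A_{t-1}$, if $t\ge1$.

It chooses $C_t\in\mathbb R^{r\times n}$ as a measurable function of everything shown so far and of private randomness. Then $X_{t+1}=X_t+A_tC_t$. The rule may depend on $f$ and $X_0$, and its memory is unlimited. It has no other access to $A_t$ or $X_t$.

ZO-MOPI is such a method for every choice of its hyperparameters. Its queries lie in the current subspace, its power iteration acts on $r\times n$ coefficients, and its momentum transfer uses only the overlap. ZO-Muon also belongs to the class.

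**Subspace gradient steps.** Central differences recover $A_t^\top\nabla f(X_t)$ exactly from $2rn$ function values. Hence the class contains
$$X_{t+1}=X_t-\frac{h_t}{\delta L}A_tA_t^\top\nabla f(X_t).\tag{1}$$
For $h_t=\delta$, smoothness and $\|\nabla f\|_F^2\ge2Lf/\kappa$ give the baseline
$$\mathbb Ef(X_T)\le(1-\delta/\kappa)^Tf(X_0).\tag{2}$$

## 4 Method

We first explain the construction informally, with $L=1$.

**Why a long step can be affordable.** A step of size $h$ in (1) spreads noise over all eigendirections. Noise in directions with eigenvalue much larger than $1/h$ can be removed by shorter steps. Noise in directions with much smaller eigenvalue barely affects the next gradient. Only eigenvalues near $1/h$ feed the noise back, and the feedback is weak if they number much fewer than $r$. There are about $\log\kappa$ scales, so a typical scale contains at most about $m/\log\kappa$ eigenvalues.

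**How the schedule is constructed.** Removing noise creates new noise, and this effect must not compound across scales. We prevent this by surrounding long steps with *ramps* built from shorter schedules. A *word* is a finite list of step sizes, read from left to right. Powers denote repetition and $\mathrm{rev}$ denotes reversal. The number $\tau_j$ measures the reach of the word $F_j$, which damps eigenvalues above $1/\tau_j$.

> **Algorithm 1: Ramped schedule**
>
> 1. Let $F_0$ be one step of size $\tau_0$.
> 2. For $j=0,1,\dots$, let the ramp $U_j$ consist of $q^{j+1}$ steps of size $\tau_0q^{-(j+1)/2}$, followed by $F_0^{q^{j+1}}F_1^{q^j}\cdots F_j^{q}$.
> 3. Form a core $Z_j$ from copies of $F_j$ and long steps, according to the number of eigenvalues near $1/\tau_j$.
> 4. Set $F_{j+1}=U_jZ_jU_j^{\rm rev}$.
> 5. At the first $J$ with $\tau_J\ge2\kappa$, stop and run (1) with $F_J$ repeated.

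Appendix B specifies $q$, the numbers $\tau_j$ and two kinds of core.

### 4.1 Convergence

**Theorem 4.1.** *Let $f\in\mathcal Q(\kappa)$ and $0<\varepsilon\le1/2$. The following hold in every dimension and for every $X_0$.*

*(a) There are step sizes, depending only on $\delta$, $\kappa$ and the spectrum of $H/L$, for which (1) achieves $\mathbb Ef(X_T)\le\varepsilon f(X_0)$ with*
$$T\le C\delta^{-32}\,\kappa\,e^{-c\min\{\Lambda,\log\kappa\}}\log(\kappa/\varepsilon).$$

*(b) For every $\alpha>0$, there is a lazy subspace method that knows only $L$ and $\kappa$ about $f$, takes only steps of the form (1), and achieves $f(X_T)\le\varepsilon f(X_0)$ with probability at least $3/4$, with*
$$T\le e^{C_\alpha/\delta}\,\kappa^{1/2+\alpha}\log(1/\varepsilon).$$

The proof is in Appendices B and C.

## 5 Lower Bound

The hard instance places a fraction of order at least $1/\log\kappa$ of the eigenvalues at every scale. When $\delta$ is much smaller than this fraction, no scale admits a cheap long step.

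**Theorem 5.1.** *There are absolute constants $c_0,C>0$ with the following property. Suppose that $\delta\log\kappa\le c_0$, $T\ge1$ and $m\ge(T\kappa/\delta)^6$. For every $n$ there are $f\in\mathcal Q(\kappa)$ with $p=1$, and $X_0$ with $f(X_0)>0$, such that every lazy subspace method satisfies*
$$f(X_T)\ge\exp\Big(-C\,\frac{\delta}{\kappa}\,e^{C\Lambda}\,T\Big)f(X_0)$$
*with probability at least $1-e^{-\sqrt m}$.*

The proof is in Appendix A. A method may stop moving whenever it likes, so the theorem also bounds the time needed to first reach a given accuracy. In sufficiently high dimension, ZO-MOPI therefore needs at least $c(\kappa/\delta)e^{-C\Lambda}\log(1/\varepsilon)$ epochs of $\nu$ iterations each. This holds for any spectral rank, momentum, learning rate and number of queries per iteration.

For rational $\delta$, let $T^*(\delta,\kappa)$ be the least $T$ with the following property. In all dimensions with $r/m=\delta$, and for all $f\in\mathcal Q(\kappa)$ and $X_0$, some lazy subspace method halves $f$ in $T$ epochs with probability at least $3/4$.

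**Corollary 5.2.** *For $\kappa$ above an absolute constant:*

1. *If $\delta\le(\log\kappa)^{-3}$, then $T^*=\Theta(\kappa/\delta)$.*
2. *If $\Lambda\ge C\log\log\kappa$, then $\log\dfrac{\kappa}{\delta T^*}=\Theta(\min\{\Lambda,\log\kappa\})$.*

*As $\kappa\to\infty$, we have $T^*=\delta^{-1}\kappa^{1-o(1)}$ if $\delta\log\kappa\to0$, and $T^*\le\kappa^{1/2+o(1)}$ if $\delta\log\kappa\to\infty$.*

*Proof.* Markov's inequality converts the bounds in expectation into bounds in probability. Item 1 and the case $\delta\log\kappa\to0$ follow from (2) and Theorem 5.1.

In item 2 we have $\delta\ge(\log\kappa)^{-3}$, so powers of $1/\delta$ and $\log\kappa$ contribute $O(\log\log\kappa)$ to the logarithm. Theorem 4.1(a) gives one inequality. The other follows from Theorem 5.1 if $\delta\log\kappa\le c_0$, and from $T^*\ge1$ otherwise.

The last claim follows from Theorem 4.1(b), since $e^{C_\alpha/\delta}=\kappa^{o(1)}$ for each fixed $\alpha$. ∎

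## 6 Conclusion

On these quadratics, the subspace rank determines how much lazy sampling can be accelerated in the worst case. Well below $r=m/\log\kappa$, no orthogonalization or momentum projection changes the exponent of $\kappa$. Well above it, learning rates alone recover the exponent of full momentum.

The results count epochs rather than queries within an epoch, and the lower bound needs very high dimension. They do not conflict with the measured gains of ZO-MOPI. The constants in our schedules are large, and we make no practical claim for them. We have not shown that the exponent $1/2$ is optimal above the threshold.

## Appendix A: Analysis of Lazy Subspace Methods

Symbols introduced here are local to this appendix. We fix the method's private randomness.

**The instance.** Let $J=\lfloor\log_2\kappa\rfloor$. Split $\mathbb R^m$ into blocks $j=0,\dots,J$. Their dimensions are $d_j=\lfloor m/(2J)\rfloor$ for $j<J$, and block $J$ takes the remaining $d_J\ge m/2$ coordinates. Let $H$ equal $\lambda_j=2^j$ times the identity on block $j$. Put
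$$\phi_j=d_j/m,\qquad\theta_j=\sqrt{\delta/\phi_j}.$$
For $j<J$ the numbers $\theta_j$ share a value $\theta\le\sqrt{3J\delta}$, and $\theta_J\le\min\{\theta,\sqrt{2\delta}\}$. By decreasing $c_0$ we may assume that $\theta$ and $1/m$ are below any given absolute constant.

Let $K\ge1$ be an absolute constant chosen at the end, and assume $4K\theta\le1$. Define weights by
$$\omega_0=1,\qquad\omega_j=4K\theta\,\Omega_{j-1}\ \ (0<j<J),\qquad\omega_J=\Omega_{J-1},\qquad w_j=\omega_j/\lambda_j,$$
where $\Omega_j=\sum_{i\le j}\omega_i$. Thus $\Omega_{J-1}=(1+4K\theta)^{J-1}$. Let $\bar w=\sum_jw_j\ge1$.

Take $V$ to be a unit vector and $Y=0$. Write $e_t=X_tV$ and $c_t=C_tV$, so that $e_{t+1}=e_t+A_tc_t$. A second subscript $j$ selects the rows in block $j$. Set
$$\rho_{t,j}=\|e_{t,j}\|,\qquad\ell_t=\|c_t\|,\qquad\Gamma_t=\|He_t\|,$$
$$\xi_{t,j}=A_{t,j}^\top e_{t,j},\qquad W_{t,j}=A_{t,j}^\top A_{t,j},\qquad O_{t,j}=A_{t-1,j}^\top A_{t,j}.$$
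Choose $X_0$ so that $\lambda_j\rho_{0,j}^2=w_j/\bar w$. We omit $j$ when a single block is under discussion.

The first lemma explains the weights. It says that the progress made by a move is almost entirely offset by the noise it creates.

**Lemma A.1.** *For $h\ge0$ let $z_j(h)=\min\{1,h\lambda_j/\theta_j\}$. Then*
$$\sum_jw_j\big(K\theta_jz_j-z_j^2\big)\le\varrho:=K^2\theta_J^2\,\Omega_{J-1}/\lambda_J.$$

*Proof.* The $z_j$ are nondecreasing in $j$. Suppose some $z_j$ equals 1, and let $i$ be the first such index. Each term with $j\ge i$ is at most $-w_j/2$. If $i>0$, then $h\lambda_i<2\theta$, so the terms with $j<i$ sum to at most $Kh\Omega_{i-1}\le w_i/2$. The total is nonpositive.

If all $z_j<1$, keep only the last negative term. The sum is then at most $\Omega_{J-1}(2Kh-h^2\lambda_J/\theta_J^2)\le\varrho$. ∎

**Lemma A.2.** *Outside an event of probability $CTJe^{-r/2}$, for all $t<T$ and all $j$,*
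$$0.9\phi I\preceq W_t\preceq1.1\phi I,\qquad O_t^\top W_{t-1}^{-1}O_t\preceq16\delta I\ \ (t\ge1),\tag{3}$$
$$\|\xi_t\|\le4\sqrt\delta\,\rho_t.\tag{4}$$
*Put $a_t=\sqrt\phi\,\ell_t/\rho_t$ and $b_t=\min\{a_t,1\}$. Then (3) and (4) imply*
$$\tfrac12(1+a_t^2)\le\rho_{t+1}^2/\rho_t^2\le2(1+a_t^2),\tag{5}$$
$$\log(\rho_{t+1}^2/\rho_t^2)\ge\tfrac12b_t^2-4\cdot\mathbf 1_{\{a_t\le1\}}\,|\langle c_t,\xi_t\rangle|/\rho_t^2.\tag{6}$$

*Proof.* With probability at least $1-2e^{-r/2}$, a $d\times r$ standard Gaussian matrix has norm at most $\sqrt d+2\sqrt r$ and, if $d\ge r$, least singular value at least $\sqrt d-2\sqrt r$ (Davidson and Szarek, 2001, Theorem II.13).

Write $A_t=G(G^\top G)^{-1/2}$ with $G$ Gaussian. Apply this fact to $G$ and to its projections onto block $j$, onto the range of $A_{t-1,j}$, and onto $e_{t,j}$. These subspaces are independent of $G$, and (3) and (4) follow.

Next,
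$$\rho_{t+1}^2=\rho_t^2+2\langle c_t,\xi_t\rangle+c_t^\top W_tc_t.\tag{7}$$
Thus $\rho_{t+1}^2/\rho_t^2=1+u+v$, where $|u|=2|\langle c_t,\xi_t\rangle|/\rho_t^2\le8\theta a_t\le a_t/10$ and $0.9a_t^2\le v\le1.1a_t^2$. This gives (5). If $a_t>1$, the ratio is at least $1.8$. If $a_t\le1$, its logarithm is at least $\log(1+v)-2|u|\ge a_t^2/2-2|u|$. ∎

The main lemma bounds how well any rule can aim at the error in one block.

**Lemma A.3.** *Let $\zeta=\delta/\sqrt\kappa$. With probability at least $1-e^{-\sqrt m}$, (3) and (4) hold, and either $f(X_T)>f(X_0)$ or, for all $t<T$ and all $j$,*
$$|\langle c_t,\xi_{t,j}\rangle|\le C\ell_t\sum_{s=0}^t32^{s-t}\Big(\frac{\sqrt\delta\,\lambda_j\rho_{s,j}^2}{\Gamma_s}+\theta\phi_j\ell_s+\zeta\rho_{s,j}\Big).\tag{8}$$
*The constant $C$ does not depend on $K$.*

*Proof.* **Step 1: a recursion with independent inputs.** Let $\Pi_{t-1}$ project block $j$ onto the range of $A_{t-1,j}$, with $\Pi_{-1}=0$. Decompose
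$$A_{t,j}=A_{t-1,j}R_t+\sqrt\phi\,U_tS_t,\qquad R_t=W_{t-1}^{-1}O_t,\qquad\phi S_t^2=W_t-O_t^\top W_{t-1}^{-1}O_t.$$
Here $S_t$ is positive definite, and $U_t$ is an orthonormal frame in the kernel of $\Pi_{t-1}$. At $t=0$ the terms involving $O_t$ are absent. Under (3), $\|R_t\|\le5\theta\le1/32$ and the eigenvalues of $S_t$ lie in $[1/2,2]$.

Let $\sigma_t=\|(I-\Pi_{t-1})e_{t,j}\|$. The last move lies in the range of $\Pi_{t-1}$, so
$$\sigma_0=\rho_0,\qquad\sigma_t^2=\rho_{t-1}^2-\xi_{t-1}^\top W_{t-1}^{-1}\xi_{t-1}.\tag{9}$$

Condition on $A_0,\dots,A_{t-1}$. Rotating the kernels of the projections $\Pi_{t-1}$, separately in each block, preserves the law of $A_t$ and all the matrices $W_{t,j},O_{t,j}$. Given these matrices, the frames $U_{t,j}$ are therefore independent and Haar. Also, invariance under all block rotations shows that the conditional law of $(W_{t,j},O_{t,j})_j$ depends only on $(W_{t-1,j})_j$.

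By induction on $t$, the vectors $U_{t,j}^\top e_{t,j}/\sigma_{t,j}$ are independent of each other and of the whole array $\mathcal G=(W_{t,j},O_{t,j})_{t,j}$. If $\sigma_{t,j}=0$, use any unit vector in the kernel to define this vector. Each has the law of the first $r$ coordinates of a uniform unit vector in dimension $d'=d_j-r$, or $d'=d_j$ when $t=0$. We represent it as $g/\sqrt{\|g\|^2+\chi}$, with independent $g\sim N(0,I_r)$ and $\chi\sim\chi^2_{d'-r}$.

Define
$$\tau_t=\sigma_t\sqrt{d_j/(\|g_t\|^2+\chi_t)},\qquad\Phi_{t,s}=R_t^\top\cdots R_{s+1}^\top,\qquad\Phi_{t,t}=I.$$
Then $\xi_t=R_t^\top(\xi_{t-1}+W_{t-1}c_{t-1})+\tau_tS_tg_t/\sqrt m$. Unrolling gives
$$\xi_t=\xi_t^\circ+\sum_{s<t}\Phi_{t,s}W_sc_s,\qquad\xi_t^\circ=\frac1{\sqrt m}\sum_{s\le t}\tau_s\Phi_{t,s}S_sg_s.\tag{10}$$

From now on, fix $\mathcal G$ satisfying (3). This fixes the overlaps and the matrices $A_t^\top HA_t$. The only further observations are $A_t^\top He_t=\sum_j\lambda_j\xi_{t,j}$, since $f(X_t)$ is determined by the previous epoch. By (10) and induction, every $c_t$ is a fixed function of the vectors $y_s=\sum_j\lambda_j\xi^\circ_{s,j}$ with $s\le t$.

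**Step 2: deterministic scales.** Suppose for now that the $\tau_{t,j}$ in (10) are fixed positive numbers with
$$\tau_{t+1,j}\ge\tau_{t,j}/6.\tag{11}$$
Put $\tilde\Gamma_t^2=\sum_j\lambda_j^2\tau_{t,j}^2$ and $\pi_{t,j}=\lambda_j\tau_{t,j}/\tilde\Gamma_t$. The vector $(\sqrt m\,y_t/\tilde\Gamma_t)_{t<T}$ is a linear image $\Psi g$ of the standard Gaussian array $g$.

The columns of $\Psi$ belonging to block $j$ form the matrix $D_j(I-N_j)^{-1}\operatorname{diag}_t(S_{t,j})$. Here $D_j=\operatorname{diag}_t(\pi_{t,j}I_r)$, and $N_j$ is the block shift with entries $(\tau_{t-1,j}/\tau_{t,j})R_{t,j}^\top$. Since $\|N_j\|\le1/2$ and $\sum_jD_j^2=I$, we get $\Psi\Psi^\top\succeq I/9$.

By (11), the $r$ columns belonging to $(s,j)$ have norm at most $2\pi_{s,j}\sum_{k\ge0}(6/32)^k\le4\pi_{s,j}$. Let $P=\Psi^\top(\Psi\Psi^\top)^{-1}\Psi$. The Gaussian vector $(Pg)_{s,j}$ then has covariance at most $144\pi_{s,j}^2I$. Its norm is at most $24\sqrt r\,\pi_{s,j}$, except with probability $e^{-r/2}$.

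Each $c_t$ is a function of $Pg$, and $(I-P)g$ is independent of $Pg$. Apply the scalar Gaussian tail bound to $((I-P)g)_{s,j}$ in the direction $S_s\Phi_{t,s}^\top c_t$. Since $\zeta^2m\le r$, we obtain
$$\frac{|\langle c_t,\Phi_{t,s}S_sg_s\rangle|}{\sqrt m}\le2\cdot32^{s-t}\ell_t\big(24\sqrt\delta\,\pi_{s,j}+\zeta\big)\tag{12}$$
for all $s\le t<T$ and all $j$, except with probability $3T^2(J+1)e^{-\zeta^2m/2}$.

**Step 3: the actual scales.** The actual $\tau$ depends on $g$. We transfer (12) by bounding their joint density.

Let $\mathcal E$ be the event that (4) holds, that $f(X_T)\le f(X_0)$, and that $\|g_{t,j}\|^2+\chi_{t,j}\in[d_j/2,2d_j]$ for all $t,j$. The last condition fails with probability at most $CTJe^{-r/2}$. On $\mathcal E$, (9) gives
$$\rho_{t-1,j}/2\le\tau_{t,j}\le2\rho_{t-1,j},\qquad\text{where }\rho_{-1,j}:=\rho_{0,j}.\tag{13}$$
Together with (5), this implies (11). Since $\rho_{T,j}\le1$ on $\mathcal E$, (5) also gives $2^{-T}\rho_{0,j}\le\rho_{t,j}\le2^T$. Hence each $\log\tau_{t,j}$ lies in a fixed interval of length at most $I_0=C(T+\log(\kappa/\delta))$.

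Condition on all of $g$ and on the variables $\chi$ before time $t$. By (7), (9) and (10), this determines every $\sigma_{t,j}$. A chi-squared density with at least two degrees of freedom is at most $1/2$. Changing variables, the numbers $\log\tau_{t,j}$ are conditionally independent over $j$, with densities at most $\|g_{t,j}\|^2+\chi_{t,j}\le2m$ on the range allowed by $\mathcal E$.

Thus the law of $(g,\log\tau)$, restricted to $\mathcal E$, is at most $(2m)^{T(J+1)}$ times the product of Gaussian and Lebesgue measure. Failure of (12) is determined by $(g,\tau)$. Integrating Step 2 over $\log\tau$ gives
$$\mathbb P(\mathcal E\text{ holds and (12) fails}\mid\mathcal G)\le(2mI_0)^{T(J+1)}\,3T^2(J+1)\,e^{-\delta^2m/(2\kappa)}.$$
Because $T\kappa/\delta\le m^{1/6}$, this is at most $\exp(Cm^{1/6}\log m-m^{2/3}/2)$. All the exceptional probabilities together are at most $e^{-\sqrt m}$.

Finally, insert (12) and (13) into (10) and shift the summation index by one. This gives the first and third terms of (8). The second term follows from $\|\Phi_{t,s}W_s\|\le1.1\phi(5\theta)^{t-s}\le C\theta\phi\,32^{s-t}$ for $s<t$. ∎

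### Proof of Theorem 5.1

We may assume that (3)–(8) hold. Let $G=\sum_{t<T}\sum_jw_jb_{t,j}^2$. Substitute (8) into (6), multiply by $w_j$, and sum over $t$ and $j$. We bound the three resulting losses, which occur only where $a_{t,j}\le1$. By (5), for such $t$ and all $s\le t$,
$$\rho_s^2\le2^{t-s}\rho_t^2,\qquad\sqrt\phi\,\ell_s/\rho_t\le2^{t-s}b_s.$$

**First term.** Fix $s\le t$ and put $h=\sqrt\delta\,\ell_t/\Gamma_s$. The quantity $h\lambda_j\rho_s^2/\rho_t^2$ is at most $2^{t-s}h\lambda_j$. Since $\lambda_j\rho_s\le\Gamma_s$, it is also at most $2^{t-s}\theta_ja_t\le2^{t-s}\theta_j$. It is therefore at most $2^{t-s}\theta_jz_j(h)$.

In every block we also have
$$z_j(h)^2\le4^{t-s}\sum_{u=s}^tb_{u,j}^2.$$
This is immediate if some $a_u\ge1$ with $s\le u\le t$. Otherwise (5) gives $\rho_t\le2^{t-s}\rho_s\le2^{t-s}\Gamma_s/\lambda_j$, and so $b_t=a_t\ge2^{s-t}h\lambda_j/\theta_j$.

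By Lemma A.1, the first loss is at most
$$\frac CK\sum_{s\le t<T}16^{s-t}\Big(\varrho+4^{t-s}\sum_{u=s}^t\sum_jw_jb_{u,j}^2\Big)\le\frac CK(T\varrho+G).$$

**Second term.** This loss is at most $C\theta\sum_jw_j\sum_{s\le t}16^{s-t}b_{s,j}b_{t,j}\le C\theta G$.

**Third term.** Since $\zeta/\sqrt{\phi_j}\le\sqrt{\delta/\kappa}$, this loss is at most
$$C\sqrt{\delta/\kappa}\sum_{t,j}w_jb_{t,j}\le G/8+CT\bar w\,\delta/\kappa.$$

Choose $K$ large and then $c_0$ small. The gain $G/2$ from (6) absorbs all the multiples of $G$. By the choice of $X_0$ and concavity of the logarithm,
$$\log\frac{f(X_T)}{f(X_0)}=\log\sum_j\frac{w_j}{\bar w}\frac{\rho_{T,j}^2}{\rho_{0,j}^2}\ge\sum_j\frac{w_j}{\bar w}\log\frac{\rho_{T,j}^2}{\rho_{0,j}^2}\ge-CT(\varrho+\delta/\kappa).$$
The theorem follows because $\varrho\le4K^2(\delta/\kappa)e^{4K\theta J}$ and $\theta J\le C\Lambda$. ∎

## Appendix B: Convergence Analysis

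Set $L=1$, and let $\lambda=(\lambda_1,\dots,\lambda_m)$ list the eigenvalues of $H$. Functions of vectors, and all inequalities between vectors or matrices, are entrywise. Define
$$\langle u,v\rangle=\frac2r\sum_iu_iv_i,\qquad(u\otimes v)z=u\,\langle v,z\rangle.$$

**Second moments.** For a fixed unit vector $g$, the vector $AA^\top g/\delta$ has mean $g$. Since $\|A^\top g\|^2$ has the Beta$(r/2,(m-r)/2)$ law, its variance along $g$ is $2(1-\delta)/(\delta(m+2))\le2/r$. Its total variance is $1/\delta-1$, so its variance in each perpendicular direction is at most $1/r$. By symmetry about $g$, its covariance has norm at most $2/r$.

Let $z_i$ be $\lambda_i$ times the expected squared norm of row $i$ of $XV-Y$, in the eigenbasis of $H$. Then $\sum_iz_i=2\mathbb Ef$. A step of size $h$ gives $z'\le M_hz$, where
$$M_h=\operatorname{diag}((1-h\lambda)^2)+(h\lambda)\otimes(h\lambda).$$
For a word $F$, let $M_F$ be the product of these matrices, with later steps on the left. Let $p_F=\prod_{h\in F}(1-h\lambda)$. Reversing a word transposes $M_F$.

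Suppose a word consists of blocks satisfying $M_k\le\operatorname{diag}(p_k^2)+u_k\otimes v_k$. Expanding the product gives
$$M_F\le\operatorname{diag}(p_F^2)+\sum_{s\ge1}\sum_{k_1<\dots<k_s}(p_{>k_s}^2u_{k_s})\otimes(p_{<k_1}^2v_{k_1})\prod_{i<s}\big\langle v_{k_{i+1}},p_{(k_i,k_{i+1})}^2u_{k_i}\big\rangle.\tag{14}$$
The subscripts of $p$ denote products over the blocks strictly after, before or between the indicated ones. We call the summands *paths* and the inner products *links*.

**The induction hypothesis.** Fix $0<\alpha\le1/8$ and put $a=\alpha/4$. We take $R$ large in terms of $\alpha$, then $\eta$ small in terms of $R$, and then $\eta'\le\eta$ small in terms of both. Define
$$q=\lceil R^{1/2+\alpha}\rceil,\qquad\tau_0=(\eta'\delta/2)^{1/a},$$
$$\psi(x)=\min\{x,x^{-1-a}\},\qquad\omega(x)=\min\{x,1/x\}^a.$$
Call a word $F$ *$(\tau,B)$-good* if
$$|p_F|\le(1+\lambda\tau/2)^{-2},\tag{15}$$
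$$M_F\le\operatorname{diag}(p_F^2)+B\,\psi(\lambda\tau)\otimes\psi(\lambda\tau).\tag{16}$$
A single step $h\le1$ is $(h,1)$-good. Property (15) is preserved by concatenation, with the values of $\tau$ adding.

The number $\mu_j=\langle1,\omega(\lambda\tau_j)\rangle$ is a smoothed count of the eigenvalues near $1/\tau_j$, relative to $r$. We maintain that
$$F_j\text{ is }(\tau_j,B_j)\text{-good},\qquad B_j\mu_j\le\eta,\qquad R/2\le\tau_{j+1}/\tau_j\le R.\tag{17}$$
Initially $B_0=1$ and $\mu_0\le\eta'$. The ratio condition and $\langle1,1\rangle=2/\delta$ give
$$\mu_j\le R^{a(j-i)}\mu_i\quad(i\le j),\qquad\sum_j\mu_j\le8/\delta.\tag{18}$$
In passing from level $j$ to level $j+1$, write $x=\lambda\tau_j$, $\bar x=\lambda\tau_{j+1}$ and $\bar\psi=\psi(\bar x)$.

**Lemma B.1 (ramps).** *Assume (17) through level $j$. Then*
$$M_{U_j}\le\operatorname{diag}(p_{U_j}^2)+\beta\,\bar x\otimes\bar\psi,\qquad\beta=C\sum_{i\le j}R^{-\frac32\alpha(j+1-i)}B_i.$$

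*Proof.* Call the copies of $F_i$ stage $i$. The initial single steps form stage $-1$, with $\tau_{-1}=\tau_0q^{-(j+1)/2}$ and $B_{-1}=1$. Put $x_i=\lambda\tau_i$. Since $\psi(x_i)\le x_i$, we may use (14) with $u=\lambda$ and $v=B_i\tau_i\psi(x_i)$ for a block in stage $i$.

Consider the sum of $\lambda v$ over consecutive blocks of stage $i$, each weighted by $p^2$ of those preceding it. By (15), this sum is at most
$$\frac{B_ix_i\psi(x_i)}{1-(1+x_i/2)^{-4}}\le2B_i\min\{x_i,x_i^{-a}\}.\tag{19}$$

For $i\ge0$, put $k=j+1-i$ and $g_i=R^{-2\alpha k}$. The values of $\tau$ in stage $i-1$ sum to at least $\tau_i/g_i$. For $i\ge1$ this follows from $q^{k+1}/R\ge R^{2\alpha k}$, and for $i=0$ from $q^{k/2}\ge R^{2\alpha k}$. So if the weight also includes all of stage $i-1$, then (19) gains the factor $(1+x_i/(2g_i))^{-4}$ and becomes at most
$$CB_i\,g_i^{1-a}\,\omega(x_i).\tag{20}$$

Now sum the links leaving any one block. By (19), its own stage and the next contribute at most $2\eta$ each. For stage $-1$ we use $x_{-1}\le\omega(x_0)$. By (20), all later stages contribute at most $C\eta$. The total is at most $1/2$. Summing over paths gives
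$$M_{U_j}\le\operatorname{diag}(p_{U_j}^2)+2\lambda\otimes v^*,\qquad v^*=\sum_lp_{<l}^2v_l.\tag{21}$$

It remains to show that $2\lambda v^*\le\beta\min\{\bar x^2,\bar x^{-a}\}$.

Where $\bar x\le1$, stage $i\ge0$ contributes at most $q^kB_ix_i^2\le R^{-k}B_i\bar x^2$ to $\lambda v^*$. Stage $-1$ contributes at most $x_0^2$, which is below the bound for stage 0.

Where $\bar x>1$, (20) bounds the contribution of stage $i\ge0$ by
$$CB_ig_i^{1-a}R^{ak}\bar x^{-a}\le CB_iR^{-3\alpha k/2}\bar x^{-a}.$$
Stage $-1$ contributes at most $2\tau_{-1}\le2R^{-(1/4-a)(j+1)}\bar x^{-a}$, since $\bar x\le R^{j+1}$. As $1/4-a\ge3\alpha/2$, the lemma follows. ∎

**Cores.** A *core of strength* $\gamma\in[0,1]$ is a palindromic word $Z$ made of at most $R$ copies of $F_j$ and of single steps of size at most $C_R\gamma\tau_j$. It begins and ends with a copy of $F_j$, and no two single steps are adjacent. We further require, with an absolute constant $C$:

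- **(Z1)** $p_Z^2\le C(1+\bar x)^{-4}$.
- **(Z2)** For each copy $k$ of $F_j$, one of $p_{<k}^2$ and $p_{>k}^2$ is at most $C$, and the other is at most $C(1+\bar x)^{-4}$.

**Lemma B.2.** *Assume (17) through level $j$. Let $Z$ be a core of strength $\gamma$, with $\gamma^2\mu_j\le\eta'$. Then $U_jZU_j^{\rm rev}$ satisfies (16) at $\tau_{j+1}$ with*
$$B_{j+1}=\sum_{i\le j}R^{-\alpha(j+1-i)}B_i+C_R\gamma^2,$$
*and $B_{j+1}\mu_{j+1}\le\eta$.*

*Proof.* Apply (14) to $Z$. For a copy of $F_j$ take $(u,v)=(\psi(x),B_j\psi(x))$. For a single step take $(u,v)=(x,C_R\gamma^2x)$.

In $p^2$, a copy contributes a factor of at most $16(1+x)^{-4}$, and a single step at most $C_R(1+x)^2$. Single steps are never adjacent. So the product between two blocks is at most $C_R(1+x)^2$, $C_R$ or $C_R(1+x)^{-4}$, according as zero, one or both of these blocks are single steps. For this count, an end of $Z$ behaves like a single step.

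Each of $\psi(x)^2(1+x)^2$, $x\psi(x)$ and $x^2(1+x)^{-4}$ is at most $4\omega(x)$. Hence every link is at most $C_R(B_j+\gamma^2)\mu_j\le C_R\eta$. Apart from the coefficient $B_j$ or $\gamma^2$, both end vectors of a path are at most $C_R\psi(x)\le C_R\bar\psi$. There are at most $C_R$ paths, so
$$M_Z\le\operatorname{diag}(p_Z^2)+C_R(B_j+\gamma^2)\,\bar\psi\otimes\bar\psi.$$
Using (Z1) and $\langle\bar\psi,\bar x\rangle\le\mu_{j+1}\le R^a\mu_j$, we obtain for small $\eta$
$$M_Z\bar x\le C\bar\psi.\tag{22}$$

Let $D=\operatorname{diag}(p_{U_j}^2)$. We need a sharper bound on $DM_ZD$. Paths with at least two blocks contribute at most $C_R\eta(B_j+\gamma^2)$ to the coefficient of $\bar\psi\otimes\bar\psi$. Paths consisting of one single step contribute at most $C_R\gamma^2$.

For paths consisting of one copy of $F_j$, use (Z2) and
$$(1+\bar x)^{-4}\psi(x)\le\frac2R\bar\psi,\qquad p_{U_j}^2\psi(x)\le CR^{a-2\alpha}\bar\psi.$$
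The second inequality is clear where $\bar x\le1$. Elsewhere, the last stage of the ramp gives $p_{U_j}^2\le(1+qx/2)^{-4}$, and $x\bar x^{1+a}(1+qx/2)^{-4}\le8R^{1+a}q^{-2}$. There are at most $R$ copies, so these paths contribute at most $CR^{a-2\alpha}B_j$.

By Lemma B.1, (22) and the symmetry of $M_Z$,
$$M_{U_j}^\top M_ZM_{U_j}\le DM_ZD+C(\beta+\beta^2\mu_{j+1})\,\bar\psi\otimes\bar\psi.$$
By (17) and (18), $\beta\mu_{j+1}\le C\eta\le1$. The total coefficient is therefore at most
$$C\beta+(CR^{a-2\alpha}+C_R\eta)B_j+C_R\gamma^2.$$
This is at most $B_{j+1}$ when $R$ is large and $\eta$ is small. Finally, for small $\eta'$,
$$B_{j+1}\mu_{j+1}\le\eta\sum_{k\ge1}R^{-3\alpha k/4}+C_RR^a\eta'\le\eta.\qquad∎$$

It remains to supply cores for which $F_{j+1}$ also satisfies (15).

**The one-step core.** Let $\ell=\lceil R/3\rceil$, and set
$$Z=F_j^\ell\,(\gamma\tau_j)\,F_j^\ell,\qquad\tau_{j+1}=(2\ell+\gamma)\tau_j+2\sum_{i=0}^jq^{j+1-i}\tau_i.\tag{23}$$
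The middle step is omitted if $\gamma=0$. For large $R$ we have $2R/3\le\tau_{j+1}/\tau_j\le2R/3+3+4q\le R$. Properties (Z1) and (Z2) follow from (15) and $|1-\gamma x|\le(1+x/2)^2$.

We claim that $|p_Z|\le(1+(2\ell+\gamma)x/2)^{-2}$. Where $\gamma x\le1$, this follows by concatenation. Elsewhere $x>1$, and the binomial theorem gives
$$|p_Z|\le(1+x/2)^{-2(2\ell-1)}\le(1+(2\ell+1)x/2)^{-2}.$$
Including the two ramps proves (15) for $F_{j+1}$.

**The Chebyshev core.** This core has strength 1 and $\tau_{j+1}=R\tau_j$. Put $y=x/8$, so that $|p_{F_j}|\le(1+4y)^{-2}$, and define $\vartheta$ by $\sinh\vartheta=\sqrt y$. For $d\ge1$ let
$$y_{d,k}=\sin^2\frac{k\pi}{2d+1},\qquad P_d(y)=\prod_{k=1}^d\Big(1-\frac y{y_{d,k}}\Big).$$
Then $P_d(\sin^2u)=\sin((2d+1)u)/((2d+1)\sin u)$. Let $W_d=F_jh_1F_jh_2\cdots F_jh_d$, with $h_k=\tau_j/(8y_{d,k})$. We have
$$|p_{W_d}|\le\min\Big\{1,\frac1{(2d+1)\sqrt y}\Big\}.\tag{24}$$
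For $y\le1$ this follows from the sine formula. For $y>1$ it follows from $|P_d(y)|\le(4y)^d/(2d+1)$ and the bound on $p_{F_j}$. Also, any collection of blocks of $W_d$ has
$$|p|\le P_d(-y)=\frac{\sinh((2d+1)\vartheta)}{(2d+1)\sinh\vartheta}\le e^{2d\vartheta}.\tag{25}$$

Let $N$ be the least power of two with $N^2\ge80R$, so that $\bar x\le N^2y/10$. Define
$$S=W_1^{18N}W_2^{18N/2}W_4^{18N/4}\cdots W_N^{18},\qquad Z=S\,F_j\,S^{\rm rev}.$$
The word $Z$ contains $O(\sqrt R\log R)$ copies of $F_j$, which is at most $q$ for large $R$. By symmetry, it suffices to check (Z2) for the copies in $S$ and the middle copy.

*Case $N\sqrt y\le1$.* By (24) and (25), every prefix and suffix of $S$ made of whole blocks has $|p|\le e^2$. Since $\bar x\le1$, (Z2) holds. All factors of $P_{N/2}(y)$ lie in $[0,1]$, and $y_{N/2,1}\le10/N^2$. Hence $|p_Z|\le e^{-N^2y/10}\le(1+\bar x/2)^{-2}$.

*Case $N\sqrt y>1$.* Let $d\ge1$ be the least power of two with $d\sqrt y\ge1$. If $d\ge2$, then $d\vartheta<2$ and $|p_{W_d}|\le1/2$. If $d=1$, then $|p_{W_1}|\le1/(3\sqrt y)\le e^{-\vartheta}$. In both cases $|p_{W_d}|\le e^{-d\vartheta/3}$. The repetitions of $W_d$ therefore contribute a factor of at most $e^{-6N\vartheta}$.

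Consider a prefix of $S$ that ends just before a copy of $F_j$. If it includes all the repetitions of $W_d$, then $|p|\le e^{-6N\vartheta}e^{2N\vartheta}\le1$. Otherwise $|p|\le e^4$: use (25) if $d\ge2$, and note that the prefix consists of whole words $W_1$ if $d=1$.

The part of $Z$ after that copy includes all of $S^{\rm rev}$. It therefore has
$$|p|\le e^{-4N\vartheta}\le(1+N^2y)^{-2}\le(1+\bar x)^{-2}.$$
The same bound holds for $p_Z$.

The two cases prove (Z1), (Z2) and (15).

**Contraction.** Use either core at each level, subject to $\gamma^2\mu_j\le\eta'$. Then (17) holds throughout. At the final level $\lambda\tau_J\ge2$, so $p_{F_J}^2\le1/16$. With $\psi_J=\psi(\lambda\tau_J)$, for all $z\ge0$,
$$\langle\psi_J,M_{F_J}z\rangle\le(1/16+B_J\mu_J)\langle\psi_J,z\rangle\le\tfrac14\langle\psi_J,z\rangle.$$
The entries of $\psi_J$ differ by a factor of at most $\kappa^2$. After $s$ repetitions of $F_J$, therefore,
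$$\mathbb Ef\le\kappa^24^{-s}f(X_0).\tag{26}$$

## Appendix C: Complexity and Memory Analysis

Each epoch uses $2rn+O(1)$ function values and one $r\times n$ gradient buffer, which is discarded afterwards. It remains to bound the number $N_j$ of steps in $F_j$.

### Proof of Theorem 4.1(a)

Take $\alpha=1/8$. Then $R$ and $\eta'$ are absolute constants, and $\tau_0=c\delta^{32}$. At every level use the one-step core with
$$\gamma_j=\min\{1,\sqrt{\eta'/\mu_j}\}.$$
Thus $\gamma_0=1$, and (18) gives $\gamma_i\le R^{a(j-i)}\gamma_j$ for $i\le j$.

Put $G_j=\sum_{i<j}\gamma_i$ and $b=1/(16R)$. We prove by induction that
$$N_j\le\sigma_j\tau_j,\qquad\sigma_j=\frac{12q}{\tau_0}e^{-bG_j}.$$
This holds for $j=0$. The construction gives
$$N_{j+1}=2\ell N_j+1+2q^{j+1}+2\sum_{i\le j}q^{j+1-i}N_i.$$
Comparing with (23),
$$\frac{N_{j+1}}{\sigma_j}\le\tau_{j+1}-\gamma_j\tau_j+2\sum_{k=1}^jq^{k+1}\tau_{j-k}\big(e^{b(G_j-G_{j-k})}-1\big)+\tfrac14(eq)^j\tau_0.$$
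We have $\tau_{j-k}\le(2/R)^k\tau_j$ and $e^{b(G_j-G_{j-k})}-1\le bk(eR^a)^k\gamma_j$. For large $R$ we also have $2eqR^{a-1}\le1/2$. So the term containing the sum is at most $4qb\gamma_j\tau_j\le\gamma_j\tau_j/4$. Since $1\le R^{aj}\gamma_j$, the last term is also at most $\gamma_j\tau_j/4$. Hence
$$N_{j+1}/\sigma_j\le\tau_{j+1}-\gamma_j\tau_j/2\le\tau_{j+1}e^{-b\gamma_j},$$
which completes the induction.

By (18), at least half of the levels $j<J$ have $\mu_j\le16/(\delta J)$. Since $J\ge\log\kappa/\log R$,
$$G_J\ge cJ\min\{1,\sqrt{\delta J}\}\ge c\min\{\log\kappa,\Lambda\}.$$
As $\tau_J\le2R\kappa$, we get $N_J\le C\delta^{-32}\kappa\,e^{-c\min\{\Lambda,\log\kappa\}}$. Now apply (26). ∎

### Proof of Theorem 4.1(b)

It suffices to prove the bound with $3\alpha$ in place of $\alpha$, for $\alpha\le1/8$. Constants in this proof may depend on $\alpha$.

**A known spectrum.** Call level $j$ *crowded* if $\mu_j>\eta'$. At crowded levels use the one-step core with $\gamma=0$. At the others use the Chebyshev core. By (18), at most $8/(\delta\eta')$ levels are crowded.

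The core has at most $RN_j$ steps at a crowded level and at most $2qN_j$ steps otherwise. The ramps add $2q^{j+1}+2\sum_{i\le j}q^{j+1-i}N_i$ steps. Induction gives $N_j\le(10q)^jR^{k_j}$, where $k_j$ counts the crowded levels below $j$.

We have $J\le\bar J:=\log(2R\kappa/\tau_0)/\log(R/2)$. For large $R$ we also have $40q\le(R/2)^{1/2+2\alpha}$. Therefore
$$4^{\bar J}N_J\le e^{C/\delta}\kappa^{1/2+2\alpha}.\tag{27}$$

**The loss during a cycle.** Measure matrices by their largest column sum. In this norm, $u\otimes v$ is at most $(2/\delta)\max u\,\max v$. The recursion in Lemma B.2 gives $B_j\le C$. Hence every single step and every $F_j$ has norm at most $C\kappa^2/\delta$. The same holds for any run of consecutive blocks in a ramp or its reversal, since the proof of (21) applies to such runs and gives $v^*\le C\kappa$.

A prefix of $F_{j+1}$ consists of at most two such runs, at most $2R$ core blocks, and a prefix of some $F_i$ with $i\le j$. So every prefix of $F_J$ has norm at most $(C\kappa^2/\delta)^{CJ}$. Together with (26), this shows that repeating $F_J$ indefinitely gives
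$$\sum_{t\ge0}\mathbb Ef(X_t)\le\tfrac18Q\,f(X_0),\qquad Q=\exp\big(C\log^2(\kappa/\delta)\big).\tag{28}$$
Here we also used the crude bound $N_J\le(10qR)^J$.

**An unknown spectrum.** The schedule depends on $H$ only through the set of crowded levels. List all the schedules with at most $8/(\delta\eta')$ levels declared crowded. There are at most $2^{\bar J}$ of them, and each satisfies (27).

Run the candidates one after another, each for
$$s=\big\lceil2^{\bar J}\log Q+\log(8\kappa^2/\varepsilon)\big\rceil$$
cycles. Evaluate each proposed step before taking it. If it would raise $f$ above $Q$ times its value at the start of the current trial, take a zero step and pass to the next candidate. This requires no saved copy of $X$.

Every trial multiplies $f$ by at most $Q$. By (28) and Markov's inequality, the correct candidate is abandoned with probability at most $1/8$. By (26), its uninterrupted run fails to multiply $f$ by at most $8\kappa^24^{-s}$ with probability at most $1/8$. So with probability at least $3/4$, the final loss is at most
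$$Q^{2^{\bar J}}\,8\kappa^24^{-s}f(X_0)\le\varepsilon f(X_0).$$
By (27), the total number of epochs is at most
$$e^{C/\delta}\kappa^{1/2+2\alpha}\log^2(\kappa/\delta)\log(1/\varepsilon)\le e^{C'/\delta}\kappa^{1/2+3\alpha}\log(1/\varepsilon).\qquad∎$$
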